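\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Superadditivity of Tracy-Widom $\beta$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $TW_\beta$ and $TW_\beta'$ be independent Tracy-Widom random variables with parameter $\beta$, and let $s,t>0$. We show that $(s+t)^{1/3}TW_\beta$ stochastically dominates $s^{1/3}TW_\beta+t^{1/3}TW_\beta'$ if and only if $\beta\geq1$. For $\beta=1,2,4$ this inequality comes from concatenating paths in last passage percolation. For general $\beta\geq 1$ we deduce it from a comparison between the Tracy-Widom density and the Airy function.
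\end{abstract}

\section{Introduction}

K. Johansson \cite{J00} and J. Baik and E. Rains \cite{BR} showed that the three classical Tracy-Widom distributions describe the fluctuations of last passage percolation in three different geometries. Inequalities between passage times therefore become stochastic inequalities between Tracy-Widom random variables. The Tracy-Widom distribution exists for every $\beta>0$, by the work of Ram\'irez, Rider and Vir\'ag \cite{RRV}, and one can ask which of these inequalities survive when there are no paths to compare. V. Pedreira \cite{P} answered this for the inequalities that compare one geometry with another. In this paper we answer it for the most basic inequality of last passage percolation, superadditivity. We first describe the question and state the results. Section \ref{background} collects the facts that we use, and sections \ref{proofdensity} and \ref{proofmain} contain the proofs.

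Throughout, $X\succeq Y$ means that $\PP(X>z)\geq\PP(Y>z)$ for all $z\in\RR$, and $TW_\beta$ is normalized as in \cite{RRV}.

Place independent and identically distributed geometric weights on the sites of $\ZZ^2$, and let $G_N$ be the largest weight of an up/right path from $(1,1)$ to $(N,N)$. An optimal path to $(N,N)$ can be followed by an optimal path from $(N+1,N+1)$ to $(N+N',N+N')$, and the two pieces use disjoint sets of weights. Hence
\begin{equation}\label{lpp}
G_{N+N'}\succeq G_N+G'_{N'},
\end{equation}
where $G'$ is an independent copy of $G$. The same holds if the weights are symmetric about the line $y=x$. It also holds for paths from a point to an antidiagonal, because the second piece can be started where the first one ends. In these three models
\begin{equation}\label{limit}
\frac{G_N-aN}{bN^{1/3}}\longrightarrow TW_\beta\quad\text{in distribution}
\end{equation}
for some constants $a$ and $b>0$, with $\beta=2$, $4$ and $1$ respectively. The linear terms cancel in \eqref{lpp}, and we obtain
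\begin{equation}\label{super}
(s+t)^{1/3}\,TW_\beta\succeq s^{1/3}\,TW_\beta+t^{1/3}\,TW_\beta'
\end{equation}
for $\beta=1,2,4$ and all $s,t>0$.

Comparing the three models with each other gives $TW_1\succeq2^{2/3}TW_2\succeq4^{2/3}TW_4$. Pedreira \cite{P} extended this chain to all parameters: for $\beta'>\beta>0$ and $\alpha>0$,
\begin{equation}\label{pedreira}
TW_\beta\succeq\alpha\,TW_{\beta'}\quad\Longleftrightarrow\quad(\beta'/\beta)^{1/3}\leq\alpha\leq(\beta'/\beta)^{2/3}.
\end{equation}
Baslingker \cite{B23} proved versions of the case $\alpha=(\beta'/\beta)^{2/3}$ for the finite Hermite and Laguerre ensembles, and pointed out that no last passage interpretation is known outside $\beta=1,2,4$. In the tail estimates of \cite{BBBK} and \cite{B26}, last passage arguments are applied at $\beta=2$, and the resulting bounds are carried to larger $\beta$ by such comparisons. Inequality \eqref{super} cannot be carried over in this way, since $TW_\beta$ appears on both of its sides, and as far as we know it has not been considered for other values of $\beta$. It forces $\EE\,TW_\beta\leq0$, and the closest earlier result is \cite[Theorem 2]{B23}: the mean of $TW_\beta$ is negative for $\beta\geq1$ and nonnegative for small $\beta$.

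Our main result says that superadditivity holds exactly down to the smallest classical parameter.

\begin{theorem}\label{main}
Let $\beta>0$, $k\geq2$ and $t_1,\dots,t_k>0$, and let $TW_{\beta,1},\dots,TW_{\beta,k}$ be independent copies of $TW_\beta$. Then
\[
(t_1+\dots+t_k)^{1/3}\,TW_\beta\succeq t_1^{1/3}\,TW_{\beta,1}+\dots+t_k^{1/3}\,TW_{\beta,k}
\]
if and only if $\beta\geq1$. For every $\beta>0$, the inequality is false if $(t_1+\dots+t_k)^{1/3}$ is replaced by a smaller positive constant.
\end{theorem}

In particular, when $\beta<1$ no sequence of random variables satisfies both \eqref{lpp} and \eqref{limit}. In this sense $TW_\beta$ has no last passage model for $\beta<1$. When $\beta\geq1$, Theorem \ref{main} combines with \eqref{pedreira} into one inequality: if $\beta_1,\dots,\beta_k\geq\beta\geq1$ and the summands are independent, then
\[
\Big(\beta^2\sum_it_i\Big)^{1/3}TW_\beta\succeq\sum_i(\beta_i^2t_i)^{1/3}\,TW_{\beta_i}.
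\]

The idea of the proof is that the Airy function $\Ai$, viewed as a signed density, satisfies \eqref{super} with equality. The next theorem, which holds on the whole line and not only in the tail, lets us compare the true density with it.

\begin{theorem}\label{density}
Let $\beta\geq1$ and let $f$ be the density of $\beta^{2/3}TW_\beta$. There is a nonincreasing function $R:\RR\to[0,\infty)$ such that
\[
f''(x)=\big(x+R(x)\big)f(x)
\]
in the sense of distributions. The ratio $f/\Ai$ is nonincreasing and log-convex to the right of the largest zero of $\Ai$.
\end{theorem}

\section{Tracy-Widom beta random variables and the Airy function}\label{background}

For $\beta>0$, the $\beta$-ensemble is the random vector $\lambda_1\geq\dots\geq\lambda_n$ with density proportional to
\[
e^{-\frac\beta4\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\]
It is proved in \cite{RRV} that $n^{1/6}(\lambda_1-2\sqrt n)$ converges in distribution to
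\begin{equation}\label{variational}
TW_\beta=\sup\big\{-\langle\phi,H_\beta\phi\rangle:\phi\in L^*,\ \|\phi\|_2=1\big\},\qquad H_\beta=-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'_x .
\end{equation}
Here $b'$ is white noise, and $L^*$ is the separable Hilbert space of functions on $[0,\infty)$ with $\phi(0)=0$ and $\int(\phi')^2+(1+x)\phi^2<\infty$. The quadratic form is almost surely continuous on $L^*$. The tail estimates in \cite{RRV} show that $TW_\beta$ is unbounded in both directions.

From now on we work with
\[
X=\beta^{2/3}\,TW_\beta,\qquad F(x)=\PP(X\leq x),\qquad\Fb=1-F .
\]
In this normalization the right tail estimate of Dumaz and Vir\'ag \cite[Theorem 1]{DV} reads
\begin{equation}\label{tail}
\Fb(x)=x^{-3\beta/4+o(1)}\,e^{-\frac23x^{3/2}},\qquad x\to\infty,
\end{equation}
for every $\beta>0$. Duan \cite{D} has obtained a full expansion, which we will not need.

Baslingker, Krishnapur and Madiman \cite[Theorem 7, Corollaries 5 and 6]{BKM} showed that $\lambda_1$ and $TW_\beta$ have log-concave densities, and that the rescaled density of $\lambda_1$ converges uniformly to that of $TW_\beta$. So the density $f$ of $X$ is positive, continuous and log-concave. It follows that $\Fb$ is log-concave. In other words, the hazard rate $h=f/\Fb$ is nondecreasing, and
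\begin{equation}\label{tangent}
\Fb(y)\leq\Fb(x)\,e^{-h(x)(y-x)}\qquad\text{for all }x,y\in\RR .
\end{equation}
We also use \cite[Theorem 8]{BKM}, a consequence of the FKG inequality: a probability density proportional to $\prod_ie^{-V(u_i)}\prod_{i<j}|u_i-u_j|^\beta$ on $\{u_1<u_2<\cdots\}$, with $V:\RR\to\RR\cup\{\infty\}$, is positively associated. This means that increasing functions have nonnegative covariance.

A second concavity property is a standard consequence of Ehrhard's inequality. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{ehrhard}
The function $\Phi^{-1}\circ F$ is concave.
\end{lemma}

\begin{proof}
Restricting \eqref{variational} to a countable dense set, we can write $X=\sup_j\xi_j$ with $\xi_1,\xi_2,\dots$ jointly Gaussian. Represent $\xi_1,\dots,\xi_N$ as affine functions on $\RR^N$ with the standard Gaussian measure $\gamma_N$. The sets $A_x=\{\max_{j\leq N}\xi_j\leq x\}$ are convex, and $\lambda A_x+(1-\lambda)A_y\subset A_{\lambda x+(1-\lambda)y}$ for $0\leq\lambda\leq1$. Ehrhard's inequality \cite{E} states that
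\[
\Phi^{-1}\big(\gamma_N(\lambda A+(1-\lambda)B)\big)\geq\lambda\,\Phi^{-1}(\gamma_N(A))+(1-\lambda)\,\Phi^{-1}(\gamma_N(B))
\]
for nonempty convex sets $A,B$. Apply it to $A_x$ and $A_y$, and let $N\to\infty$.
\end{proof}

For $\beta=1$ we use the formula of Ferrari and Spohn \cite{FS},
\begin{equation}\label{fredholm}
\PP(TW_1\leq s)=\det(I-K_s),
\end{equation}
where $K_s$ is the self-adjoint trace class operator on $L^2(0,\infty)$ with kernel $\Ai(x+y+s)$.

We now turn to the Airy function; see \cite{VS} for the standard facts. It satisfies $\Ai''=x\Ai$, $\int_0^\infty\Ai=\frac13$ and $\int_{-\infty}^0\Ai=\frac23$. Its Fourier transform is $e^{i\xi^3/3}$, which gives the convolution identity
\begin{equation}\label{convolution}
\Ai(v)=\frac1p\int_\RR\Ai\Big(\frac{v-qy}p\Big)\Ai(y)\,dy\qquad\text{for }p,q>0,\quad p^3+q^3=1 .
\end{equation}
The integral converges absolutely. The two largest zeros of $\Ai$ are $a_1=-2.33\ldots$ and $a_2=-4.08\ldots$. On $(a_1,\infty)$ the function $\Ai$ is positive, and it is log-concave because $\Ai\Ai''-(\Ai')^2=-\int_x^\infty\Ai^2$. Its maximum on this interval is at the largest zero $x_*$ of $\Ai'$. We need the tabulated values
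\begin{equation}\label{values}
\Ai(0)=0.3550\ldots,\quad x_*=-1.0187\ldots,\quad\Ai(x_*)=0.5356\ldots,\quad I_*:=\int_{x_*}^\infty\Ai=0.809\ldots
\end{equation}
The next lemma controls the oscillating part of $\Ai$.

\begin{lemma}\label{oscillation}
If $\psi:[0,\infty)\to[0,\infty)$ is smooth, nonincreasing and integrable, then
\[
\int_0^\infty\Ai(-y)\psi(y)\,dy\geq\Ai(0)\int_0^1\psi(y)\,dy .
\]
\end{lemma}

\begin{proof}
Let $J(y)=\int_{-y}^0\Ai$. After an integration by parts, it is enough to show that $J(y)\geq\Ai(0)\min(y,1)$ for $y\geq0$. This holds for $y\leq1$ because $x_*<-1$. Since $J(\infty)=\frac23$, it remains to check the local minima of $J$ in $(1,\infty)$. These are at points $y=-a$ with $\Ai(a)=0$ and $a\leq a_2<-4$.

On $(-\infty,0)$ the function $\Ai^2+(\Ai')^2/|x|$ has derivative $(\Ai')^2/x^2\geq0$. So for $x\leq x_*$ we have $|\Ai(x)|\leq0.54$ and $|\Ai'(x)|\leq0.54\sqrt{|x|}$. Writing $\Ai=\Ai''/x$ and integrating by parts twice,
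\[
\frac23-J(-a)=\int_{-\infty}^a\Ai=\frac{\Ai'(a)}a+2\int_{-\infty}^a\frac{\Ai(x)}{x^3}\,dx\leq0.54\Big(\frac12+\frac1{16}\Big).
\]
Therefore $J(-a)>0.36>\Ai(0)$.
\end{proof}

\section{Proof of Theorem \ref{density}}\label{proofdensity}

We first find a differential equation for the density $\rho_n$ of $\lambda_1$, for $n\geq2$. It is the usual loop equation of the $\beta$-ensemble (see \cite{J98}), evaluated at the top particle itself. In terms of the gaps $u_i=\lambda_1-\lambda_{i+1}$, we have $\rho_n(x)=Ce^{-\beta x^2/4}Z(x)$, where
\[
Z(x)=\int_{(0,\infty)^{n-1}}w_x(u)\,du,\qquad w_x(u)=\prod_iu_i^\beta e^{-\frac\beta4(x-u_i)^2}\prod_{i<j}|u_i-u_j|^\beta .
\]
Let $\EE_x$ denote expectation under the density $w_x/Z(x)$, and put $\Sigma_1=\sum_iu_i^{-1}$ and $\Sigma_2=\sum_iu_i^{-2}$.

Assume for now that $\beta>1$, so that $\Sigma_1^2$ and $\Sigma_2$ are integrable. In the variables $\mu_i=x-u_i$, the integrand depends on $x$ only through $\prod_i(x-\mu_i)_+^\beta$, which has a locally absolutely continuous derivative. Therefore
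\begin{equation}\label{derivatives}
\frac{Z'}Z=\beta\,\EE_x\Sigma_1,\qquad\frac{Z''}Z=\beta^2\,\EE_x\Sigma_1^2-\beta\,\EE_x\Sigma_2 .
\end{equation}
The function $w_x/u_i$ vanishes at $u_i=0$ and at infinity, so $\sum_i\int\partial_{u_i}(w_x/u_i)\,du=0$. Since
\[
\sum_{i\neq j}\frac1{u_i(u_i-u_j)}=-\sum_{i<j}\frac1{u_iu_j}=-\frac12(\Sigma_1^2-\Sigma_2),
\]
this identity says that
\[
\EE_x\Big[(\beta-1)\Sigma_2-\frac\beta2(\Sigma_1^2-\Sigma_2)+\frac\beta2(x\Sigma_1-n+1)\Big]=0 .
\]
We use it to eliminate $\EE_x\Sigma_1^2$ from \eqref{derivatives}, and get
\[
\frac{Z''}Z-\beta x\frac{Z'}Z=-\beta^2(n-1)+3\beta(\beta-1)\,\EE_x\Sigma_2 .
\]
The first derivative disappears when we return to $\rho_n$:
\begin{equation}\label{finite}
\frac{\rho_n''(x)}{\rho_n(x)}-\beta^2\Big(\frac{x^2}4-n+1\Big)+\frac\beta2=3\beta(\beta-1)\,\EE_x\Sigma_2 .
\end{equation}
The factor $\beta-1$ is the source of the threshold. The right side of \eqref{finite} is nonnegative. It is also nonincreasing in $x$: by symmetry we may order the $u_i$, and positive association gives
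\[
\frac d{dx}\EE_x\Sigma_2=\frac\beta2\operatorname{Cov}_x\Big(\Sigma_2,\sum_iu_i\Big)\leq0 .
\]
Differentiating $w_x$ under the integral sign shows that $\rho_n(x)$ and $\rho_n''(x)$ are continuous in $\beta>0$. So the left side of \eqref{finite} is nonnegative and nonincreasing in $x$ for $\beta=1$ as well.

Now fix $\beta\geq1$, and let $f_n$ be the density of $\beta^{2/3}n^{1/6}(\lambda_1-2\sqrt n)$. After this change of variable,
\[
f_n''=(V_n+R_n)f_n,
\]
where $V_n(x)=x+O(n^{-1/3})$ locally uniformly and $R_n$ is nonnegative and nonincreasing. Recall that $f_n\to f$ uniformly. If $\phi\geq0$ is a nonzero smooth function supported in $(x,x+1)$, then
\[
R_n(x)\int\phi f_n\leq\int\phi R_nf_n=\int(\phi''-V_n\phi)f_n .
\]
Since $f>0$, the sequence $R_n(x)$ is bounded for each $x$. By Helly's theorem, a subsequence of $R_n$ converges pointwise and locally boundedly to a nonincreasing function $R\geq0$. Passing to the limit against test functions gives $f''=(x+R)f$. In particular $f'$ is locally Lipschitz.

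Let $\ell=f/\Ai$ on $(a_1,\infty)$. The function $f$ is convex on $(0,\infty)$ and tends to zero, so $f'$ tends to zero too. Hence the Wronskian $f'\Ai-f\Ai'$ vanishes at $+\infty$. Its derivative is $Rf\Ai$, and so
\[
-(\log\ell)'(x)=\int_0^\infty R(x+y)\,\frac{f(x+y)\Ai(x+y)}{f(x)\Ai(x)}\,dy .
\]
Both factors in the integrand are nonnegative and nonincreasing in $x$, the second one because $f\Ai$ is log-concave. Thus $\ell$ is nonincreasing and log-convex. \qed

\section{Proof of Theorem \ref{main}}\label{proofmain}

We first prove the inequality for $\beta\geq1$, and then use the tails for the converse. Stochastic order is preserved by positive scaling and by adding an independent random variable, so by induction it is enough to prove the inequality for $k=2$. Let $Y$ be an independent copy of $X$, and let
\[
S=pX+qY,\qquad0<q\leq p,\qquad p^3+q^3=1,\qquad\eps=q/p\leq1 .
\]
The goal is to show that
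\begin{equation}\label{goal}
\PP(S>z)\leq\Fb(z)\qquad\text{for all }z\in\RR .
\end{equation}
We begin with bounds at the origin that are uniform in $\beta$. This is where Pedreira's comparison enters.

\begin{lemma}\label{origin}
For $\beta\geq1$ we have $\ell(0)\leq0.525$, $\Fb(0)\leq0.175$ and $h(0)\geq1.065$. Moreover $f\geq f(0)$ on $[-1,0]$.
\end{lemma}

\begin{proof}
The probability density $\Ai/I_*$ on $(x_*,\infty)$ has mean zero, because $\int_{x_*}^\infty x\Ai=-\Ai'(x_*)=0$. The function $\ell$ is convex, so Jensen's inequality and \eqref{pedreira} give
\[
I_*\,\ell(0)\leq\int_{x_*}^\infty\ell\Ai=\Fb(x_*)\leq\PP(TW_1>x_*).
\]
The operator $K=K_{x_*}$ in \eqref{fredholm} has trace $I_*/2$. Let $\kappa$ be its Hilbert-Schmidt norm. The functions $\Ai^2$ and $3x\Ai^2$ have the antiderivatives $x\Ai^2-(\Ai')^2$ and $x^2\Ai^2-x(\Ai')^2+\Ai\Ai'$, so
\[
\kappa^2=\int_{x_*}^\infty(x-x_*)\Ai(x)^2\,dx=\frac23x_*^2\Ai(x_*)^2 .
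\]
By \eqref{values}, $\kappa<0.446$ and $I_*/2<0.405$. Since $|\tr K^j|\leq\kappa^j$ for $j\geq2$,
\[
\det(I-K)=\exp\Big(-\sum_{j\geq1}\frac{\tr K^j}j\Big)\geq(1-\kappa)\,e^{\kappa-I_*/2}\geq0.554\,e^{0.041}>0.577 .
\]
Therefore $\ell(0)\leq0.423/0.809<0.525$. Since $\ell$ is nonincreasing, $\Fb(0)\leq\ell(0)/3\leq0.175$, and $h(0)=\ell(0)\Ai(0)/\Fb(0)\geq3\Ai(0)\geq1.065$. Finally, $f=\ell\Ai$ is nonincreasing on $[x_*,\infty)$.
\end{proof}

\paragraph{The inequality for $z\geq0$.}
Put
\[
r=\Fb(0),\qquad\theta=\eps\,h(z)/h(0).
\]
The random variable $U=\Fb(Y)$ is uniform on $(0,1)$, and \eqref{tangent} with $x=0$ says that
\begin{equation}\label{uniform}
e^{h(0)Y}\leq r/U .
\end{equation}

Suppose first that $\theta\leq0.7$. Since $z/p\geq z$, inequalities \eqref{tangent} and \eqref{uniform} give
\[
\PP(S>z)\leq\EE\,\Fb(z-\eps Y)\leq\Fb(z)\,\EE\,e^{\theta h(0)Y}\leq\Fb(z)\,\frac{r^\theta}{1-\theta}.
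\]
The last factor is a convex function of $\theta$. It equals $1$ at $\theta=0$, and it is less than $1$ at $\theta=0.7$ because $0.175^{0.7}<0.296$. This proves \eqref{goal} in this case.

Suppose now that $\theta>0.7$. On the event $\{X>0,Y>0\}$ the sum $S$ has the sub-probability density
\[
g(v)=\frac1p\int_0^{v/q}f\Big(\frac{v-qy}p\Big)f(y)\,dy,\qquad v>0 .
\]
For $x,y\geq0$, Theorem \ref{density} gives $\ell(x)\ell(y)\leq\ell(0)\ell(x+y)\leq\ell(0)\ell(px+qy)$. Hence
\[
g(v)\leq\ell(0)\,\ell(v)\cdot\frac1p\int_0^{v/q}\Ai\Big(\frac{v-qy}p\Big)\Ai(y)\,dy .
\]
We subtract from \eqref{convolution} the two ranges in which one argument is negative, and apply Lemma \ref{oscillation}:
\begin{align*}
\frac1p\int_0^{v/q}\Ai\Big(\frac{v-qy}p\Big)\Ai(y)\,dy
&=\Ai(v)-\int_0^\infty\Ai(-y)\Big[\frac1p\Ai\Big(\frac{v+qy}p\Big)+\frac1q\Ai\Big(\frac{v+py}q\Big)\Big]dy\\
&\leq\Ai(v)-\Ai(0)\int_0^1\Big[\frac1p\Ai\Big(\frac{v+qy}p\Big)+\frac1q\Ai\Big(\frac{v+py}q\Big)\Big]dy .
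\end{align*}
Both arguments in the bracket are at least $v$, and $\ell$ is nonincreasing. So
\[
g(v)\leq\ell(0)f(v)-f(0)\int_0^1\Big[\frac1pf\Big(\frac{v+qy}p\Big)+\frac1qf\Big(\frac{v+py}q\Big)\Big]dy .
\]
Integrate over $v>z$, and add the probabilities of $\{S>z,Y\leq0\}$ and $\{S>z,X\leq0\}$. The result is
\[
\PP(S>z)\leq\ell(0)\Fb(z)+\int_0^\infty\Big[\Fb\Big(\frac{z+qy}p\Big)+\Fb\Big(\frac{z+py}q\Big)\Big]\nu(y)\,dy,
\]
where $\nu(y)=f(-y)-f(0)\mathbf 1_{\{y\leq1\}}$ is nonnegative by Lemma \ref{origin}. The two arguments of $\Fb$ are at least $z+\eps y$ and $z+y$. We have $\eps h(z)>0.7h(0)$ and $h(z)\geq h(0)$, so \eqref{tangent} yields
\begin{equation}\label{threeterms}
\frac{\PP(S>z)}{\Fb(z)}\leq\ell(0)+N(0.7)+N(1),\qquad N(c):=\int_0^\infty e^{-ch(0)y}\nu(y)\,dy .
\end{equation}
Using $f(0)=rh(0)$, \eqref{uniform} and $h(0)\geq1.065$, we find
\[
N(c)=\EE\big[e^{ch(0)Y};Y\leq0\big]-r\,\frac{1-e^{-ch(0)}}c\leq\int_r^1\Big(\frac ru\Big)^cdu-r\,\frac{1-e^{-1.065c}}c .
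\]
The last fraction exceeds $0.75$ at $c=0.7$ and exceeds $0.65$ at $c=1$. Maximizing over $r$,
\[
N(0.7)\leq\frac{r^{0.7}-r}{0.3}-0.75\,r\leq\Big(\frac47\Big)^{7/3}<0.272,\qquad N(1)\leq r\log\frac1r-0.65\,r\leq e^{-1.65}<0.193 .
\]
So the right side of \eqref{threeterms} is less than $0.525+0.272+0.193<1$. This proves \eqref{goal} for $z\geq0$.

\paragraph{The inequality for $z<0$.}
Here we use only \eqref{tangent}, Lemma \ref{ehrhard} and the bound on $\Fb(0)$. Let $\tau=(1-p)/q$. Then
\begin{equation}\label{event}
S\leq z\quad\Longleftrightarrow\quad X+\eps(Y-\tau z)\leq z .
\end{equation}
Since $1-p=q^3/(1+p+p^2)$,
\begin{equation}\label{tau}
\frac\eps\tau=\frac1{pq}+\frac1q+\frac pq\geq2^{2/3}+2^{1/3}+1>3.847,
\end{equation}
and in particular $\tau<0.26$. Define the real numbers $d$ and $\delta$ by
\[
F(z)=\Phi(0.9-d),\qquad\delta=\tau d .
\]
We have $F(0)\geq0.825>\Phi(0.93)$, so Lemma \ref{ehrhard} gives
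\begin{equation}\label{chord}
F(\lambda z)\geq\Phi\big(0.9-\lambda d+0.03(1-\lambda)\big)\geq\Phi(0.9-\lambda d),\qquad0\leq\lambda\leq1 .
\end{equation}

Suppose first that $\delta\leq1/3$. The first inequality in \eqref{chord} gives $F(\tau z)\geq\Phi(0.588)>0.72$, so $x:=-\log\Fb(\tau z)>1.27$. Since $z<\tau z$, the number $\eta=\eps h(z)/h(\tau z)$ lies in $(0,1]$, and $1/\Fb(z)\leq e^x$. We apply \eqref{tangent} first at $z$ and then at $\tau z$, where it reads $e^{h(\tau z)(Y-\tau z)}\leq e^{-x}/U$:
\begin{align*}
\frac{\PP(S>z)}{\Fb(z)}=\frac{\EE\,\Fb\big(z-\eps(Y-\tau z)\big)}{\Fb(z)}
&\leq\EE\min\big(e^x,e^{\eps h(z)(Y-\tau z)}\big)\\
&\leq\int_0^1\min\Big(e^x,\Big(\frac{e^{-x}}u\Big)^\eta\Big)du=\frac{e^{-\eta x}-\eta e^{-x/\eta}}{1-\eta}.
\end{align*}
The value at $\eta=1$ is understood by continuity. So it suffices to show that
\[
Q(\eta):=\frac{1-e^{-\eta x}}{\eta\,(1-e^{-x/\eta})}\geq1\qquad\text{for }0<\eta<1 .
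\]
Let $P(y)=(e^y-1)/y-1$, a power series with nonnegative coefficients. By the Cauchy-Schwarz inequality, $P(\eta x)P(x/\eta)\geq P(x)^2\geq P(1.27)^2>1$. Therefore
\[
\frac{\eta\,Q'(\eta)}{Q(\eta)}=\frac1{1+P(\eta x)}+\frac1{1+P(x/\eta)}-1<0 .
\]
Since $Q(1)=1$, this proves \eqref{goal} when $\delta\leq1/3$.

Suppose now that $v:=3\delta>1$. Let $z'=(1-2\eps\tau)z$, which lies between $z$ and $0$. By \eqref{event}, the disjoint events $\{X\leq z,\ Y\leq\tau z\}$ and $\{z<X\leq z',\ Y\leq3\tau z\}$ both imply $S\leq z$. Together with \eqref{chord}, this gives
\begin{equation}\label{rectangles}
\frac{\PP(S\leq z)}{F(z)}\geq\Phi\Big(0.9-\frac v3\Big)+\Big(\frac{F(z')}{F(z)}-1\Big)\Phi(0.9-v).
\end{equation}
Let $M(y)=\Phi'(y)/\Phi(-y)$ be the Gaussian hazard rate. It is convex and satisfies $0<M'<1$, see \cite{S}. We have $M(1)=1.5251\ldots$ and $M'(1)=M(1)(M(1)-1)=0.8009\ldots$, so the tangent line at $1$ shows that $M(y-0.9)\geq0.8y$ for $y\geq0$. By \eqref{chord} and \eqref{tau},
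\[
\log\frac{F(z')}{F(z)}\geq\int_{d-2\eps\delta}^dM(y-0.9)\,dy\geq1.6\,\eps\delta\,(d-\eps\delta)=1.6\,\delta^2\Big(\frac\eps\tau-\eps^2\Big)\geq4.5\,\delta^2=\frac{v^2}2 .
\]
Thus the right side of \eqref{rectangles} is at least $1$ provided that
\begin{equation}\label{gaussian}
\big(e^{v^2/2}-1\big)\,\Phi(0.9-v)\geq\Phi\Big(\frac v3-0.9\Big)\qquad\text{for }v\geq1 .
\end{equation}
At $v=1$ the two sides are $0.298\ldots$ and $0.285\ldots$. The logarithmic derivative of their ratio is
\[
\frac v{e^{v^2/2}-1}+D(v),\qquad D(v)=v-M(v-0.9)-\frac13M\Big(0.9-\frac v3\Big).
\]
The function $D$ is increasing because $0<M'<1$, and $D(1)>-0.27$, $D(2)>0.07$. The first term is positive and decreasing, and it exceeds $0.31$ at $v=2$. So the logarithmic derivative is positive both on $[1,2]$ and on $[2,\infty)$. This proves \eqref{gaussian}, and \eqref{goal} now holds for every $z$.

\paragraph{The converse.}
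Let $\beta>0$ and $k\geq2$ be arbitrary. By scaling we may assume that $\sum_it_i=1$. Put $p_i=t_i^{1/3}$ and $S=\sum_ip_iX_i$, where the $X_i$ are independent copies of $X$. Since $h$ is nondecreasing, $h(x)\geq x^{-1}\log(\Fb(0)/\Fb(x))$ for $x>0$. So \eqref{tail} implies
\[
f(x)=h(x)\Fb(x)\geq x^{1/2-3\beta/4+o(1)}\,e^{-\frac23x^{3/2}},\qquad x\to\infty .
\]
For large $z$ consider the points $x_i=p_i^2z+y_i$, where $|y_i|\leq z^{1/4}$ for $i<k$ and $y_k$ is determined by $\sum_ip_iy_i=0$. Then $\sum_ip_ix_i=z$. The linear terms in the Taylor expansion cancel, so $\sum_ix_i^{3/2}=z^{3/2}+O(1)$ uniformly. Integrating over this range of $x_1,\dots,x_{k-1}$,
\[
\PP(S>z)\geq\int\Fb(x_k)\prod_{i<k}f(x_i)\,dx_i\geq z^{\frac34(k-1)-\frac34k\beta+o(1)}\,e^{-\frac23z^{3/2}}=z^{\frac34(k-1)(1-\beta)+o(1)}\,\Fb(z).
\]
If $\beta<1$, then $\PP(S>z)/\Fb(z)\to\infty$, so $X$ does not dominate $S$.

Finally, for any $\beta>0$ and $0<\alpha<1$, we have $\log\PP(\alpha X>z)\sim-\frac23\alpha^{-3/2}z^{3/2}$ by \eqref{tail}. The last display then shows that $\PP(S>z)>\PP(\alpha X>z)$ for large $z$. So the constant cannot be decreased, and Theorem \ref{main} is proved. \qed

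\end{document}
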